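# PRIMAL-DUAL LIPSCHITZ STABILITY IN OPTIMAL CONTROL WITH CONSTRAINTS OF MIXED ORDERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For convex programs over polyhedral sets, a test on matrices decides whether the primal-dual solution is Lipschitz continuous in the parameters. We develop such a test for smooth optimal control problems with finitely many pointwise constraints of arbitrary, possibly different, orders. The reference solution is assumed continuous, with coercivity, independence of the active constraints and mild endpoint conditions. Nothing is assumed about the structure of the contact sets. Let $G$ be the Gram matrix of the active constraints and $K$ the diagonal matrix of their orders. If $KG+GK$ is positive definite at all times, then control and multiplier are Lipschitz stable in the uniform norm. A frequency-dependent condition does the same in $L^p$ for $2\le p<\infty$. The test is sharp in this sense: when its semidefinite form fails, stability fails for a convex linear-quadratic problem assembled from finitely many copies of a system with the given $K$ and $G$. Explicit critical angles and exponents result.

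**Keywords.** Optimal control, state constraints, solution perturbations, strong regularity, Lipschitz stability, spline projections

## 1. Introduction

The solution of a constrained control problem has two parts, a control and a multiplier, and both respond to changes in the data. For finite-dimensional convex problems over polyhedral sets, Dontchev and Rockafellar [1] characterized Lipschitz dependence of such a pair by two matrix conditions, one primal and one dual. Their natural counterparts in control are coercivity and independence of the active constraints. With a continuum of constraints, however, the norm matters. We show that beyond $L^2$ a third matrix condition enters, which links the orders of the constraints to the angles between them.

We consider the problem

$$
\mathcal P(w,v,b)\qquad
\begin{aligned}
&\text{minimize }\ \varphi(w,x(1))+\int_0^1\big[\ell(w,x,u)-\langle v,u\rangle\big]dt\ \text{ over }u\in L^\infty,\\
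&\text{subject to }\ \dot x=F(w,x,u),\quad x(0)=x_0(w),\\
&\phantom{\text{subject to }\ } g_i(w,x(t),u(t))\le b_i(t),\quad i=1,\dots,m.
\end{aligned}
$$

The functions $\varphi,\ell,F,x_0,g_i$ are $\mathcal C^\infty$, the state and control are finite-dimensional, and $w\in\mathbb R^d$. Time may be included among the states.

Put $g_i^0=g_i$ and $g_i^{j+1}=\langle\nabla_xg_i^j,F\rangle$. The $i$th constraint has *order* $k_i\ge0$ if $h_i:=g_i^{k_i}$ is the first of these functions to depend on $u$. Control constraints and mixed constraints thus have order zero. We suppose all orders finite and write $z^{(k)}$ for the vector with components $z_i^{(k_i)}$. The canonical perturbations are $v\in L^\infty$ and $b_i\in W^{k_i,\infty}$, measured by

$$\|(v,b)\|_p=\|v\|_p+\sum\nolimits_i\|b_i\|_{W^{k_i,p}} .$$

Multipliers are finite measures $\mu_i\ge0$ on $(0,1]$. As is customary (see [6]), we represent them by the bounded functions

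$$y_i(t)=\int_{(t,1]}\frac{(\tau-t)^{k_i-1}}{(k_i-1)!}\,d\mu_i(\tau)\ \text{ if }k_i\ge1,\qquad \mu_i=y_i\,dt\ \text{ if }k_i=0. \tag{1.1}$$

Up to a term independent of $u$, the Lagrangian for $v=0$ is then

$$L(w,u,y)=\varphi(w,x(1))+\int_0^1\big[\ell(w,x,u)+\langle y,h(w,x,u)\rangle\big]dt,$$

where $x$ is the trajectory of $(w,u)$. The *primal-dual mapping* $S$ assigns to $(w,v,b)$ the set of $(u,y)\in L^\infty\times L^\infty$, with $y$ as in (1.1), such that

$$\nabla_uL(w,u,y)=v,\qquad z:=b-g(w,x,u)\ge0,\qquad z_i\mu_i=0\ \text{ for all }i. \tag{1.2}$$

Fix $(u_*,y_*)\in S(0,0,0)$, with slack $z_*$ and active sets $I(t)=\{i\mid z_{*i}(t)=0\}$. At this point let $C_*=\nabla^2_{uu}L$, and let $A_*$ be the derivative of $u\mapsto h(0,x,u)$. The linearized state and adjoint equations give

$$C_*=R(\cdot)+C_0,\qquad A_*=D(\cdot)+A_0. \tag{1.3}$$

Here $R(t)$ is the Hessian in $u$ of the Hamiltonian of $L$, and $D(t)$ has the rows $D_i(t)=\nabla_uh_i$. The operators $C_0$ and $A_0$ are integral operators with bounded kernels, $A_0$ being of Volterra type.

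**Assumption.** *The following conditions are in force throughout.*

(a) *$u_*$ and $y_*$ are continuous on $[0,1]$.*

(b) *No constraint of positive order is active at $t=0$, and $\mu_{*i}$ has no atom at $t=1$ when $k_i=1$.*

(c) *$\langle C_*u,u\rangle\ge c\|u\|_2^2$ on $L^2$ for some $c>0$.*

(d) *For every $t$, the vectors $D_i(t)$, $i\in I(t)$, are linearly independent.*

By (c), $R(t)$ is positive definite. Put $G(t)=D(t)R(t)^{-1}D(t)^T$. Its principal submatrix indexed by $I(t)$ is the *active Gram matrix*, which is positive definite by (d).

**Definition 1.1** (matrix criterion). *Let $G$ be a positive definite matrix whose indices carry orders $k_i$, and let $K=\operatorname{diag}(k_i)$. Condition $(C_\infty)$ is that*

$$KG+GK\succ0. \tag{1.4}$$

*For $2\le p<\infty$ put $\gamma=1/p$ and*

$$\rho_k(\omega)=\prod_{j=0}^{k-1}\frac{j+1-\gamma+\mathrm i\omega}{j+\gamma+\mathrm i\omega},\qquad \rho_k(\pm\infty)=1 .$$

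*Condition $(C_p)$ is that, for some constants $\lambda_i>0$, the matrix $M(\omega)=\operatorname{diag}(\lambda_i\rho_{k_i}(\omega))$ satisfies*

$$M(\omega)G+GM(\omega)^*\succ0\quad\text{for all }\omega\in[-\infty,\infty]. \tag{1.5}$$

These conditions are open in $G$ and pass to principal submatrices. Condition $(C_2)$ always holds.

Theorem 4.2 states that, under the Assumption, if all active Gram matrices satisfy $(C_p)$, then $S$ is locally single-valued and Lipschitz continuous in $L^p$. Theorem 5.1 is a converse. If a matrix violates $(C_p)$ even with $\succeq$ in place of $\succ$, then Lipschitz continuity fails for a *replica* of it, formed by copying the system and recombining the copies of each constraint linearly. We do not claim that $(C_p)$ is necessary for each individual problem. The next examples spell out the two theorems, always under the Assumption.

**Example 1.2** (a common order). *If all constraints have the same positive order, $(C_\infty)$ reduces to (d). Then $S$ is Lipschitz continuous in every $L^p$, $2\le p\le\infty$.*

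When two orders occur, let $\theta$ be the least angle between the spans of the two groups of active vectors $D_i(t)$, in the inner product given by $R(t)^{-1}$.

**Example 1.3** (the critical angle). *For orders $1\le k<l$, Lipschitz continuity in the uniform norm holds if*

$$\sin\theta>\frac{l-k}{l+k}$$

*whenever both groups are active. For every smaller positive angle there is a convex linear-quadratic problem with that angle in which it fails. For velocity and position constraints on a mechanical system, the threshold is $\sin\theta=1/3$.*

**Example 1.4** (the critical exponent). *For constraints of orders zero and one, Lipschitz continuity in $L^p$ holds if*

$$2\le p<1+\Big(\frac{1+\sin\theta}{1-\sin\theta}\Big)^2$$

*whenever both groups are active, and $p$ is finite. For every $p$ above this bound there is a convex linear-quadratic problem with angle $\theta$ in which it fails.*

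**Detail.** Let a diagonal matrix $M$ take the values $a$ and $a'$ on the two groups, with $\operatorname{Re}a>0$. A block-diagonal congruence turns the diagonal blocks of $G$ into identities and leaves an off-diagonal block of norm $\cos\theta$. Hence $MG+GM^*\succ0$ means $4\operatorname{Re}a\operatorname{Re}a'>|a+\bar a'|^2\cos^2\theta$, that is,

$$|a-a'|<|a+\bar a'|\sin\theta .$$

Example 1.3 is the case $a=k$, $a'=l$. For real $a$, the inequality confines $a'$ to the disc with diameter $(a/\Theta,a\Theta)$, where $\Theta=(1+\sin\theta)/(1-\sin\theta)$. Since $\rho_1$ traces the circle with diameter $[1,p-1]$, a suitable $a$ exists exactly when $p-1<\Theta^2$. The negative statements follow from Theorem 5.1 for $2\times2$ matrices, because replication preserves $\theta$. □

For first-order state constraints, Malanowski [2] and Dontchev and Hager [3] proved Lipschitz stability in $L^2$. In the uniform norm, [3] gives a Hölder estimate, and Lipschitz estimates are obtained in [3] and by Bonnans and Hermant [4] under further hypotheses on the contact set. Hermant [5] proved $L^2$-Lipschitz and $L^\infty$-Hölder stability for one second-order constraint. For arbitrary orders, Bonnans [6] studied Lipschitz continuity in time. Our conclusion for $p=\infty$ is strong regularity in the sense of Robinson [7].

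The proof passes through projections onto splines whose components have different degrees and unrelated knots. For a single component, the uniform bound we need is Shadrin's theorem [8], which settled a conjecture of de Boor; see also [9], [10]. We do not use that theorem, but quadratic identities for splines, of which Lemma 3.1 is an instance, figure in its proofs. Several other devices have known origins:

- decay across blocks of knots, as in de Boor [11];
- positivity with power weights, as in Mayboroda and Maz'ya [12];
- the convex hull property of weighted least squares [13];
- separation over mixtures of frequencies, as in the S-procedure of Megretski and Treil [14];
- iteration with two norms, as in [2], [3].

## 2. Monotone Pairs and Their Estimation

In this section and the next, $G$ is a constant positive definite $m\times m$ matrix. The sign $\lesssim$ hides a constant depending only on $G$, the orders and $p$. For a bounded interval $J$, we denote by $cJ$ the concentric interval of length $c|J|$, and we put $[f]_{p,J}=|J|^{-1/p}\|f\|_{L^p(J)}$. A cutoff *adapted to* $J$ is a smooth function with values in $[0,1]$ whose $j$th derivative is $O(|J|^{-j})$.

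A *monotone pair* consists of compactly supported functions $s,z:\mathbb R\to\mathbb R^m$, with $s\in L^\infty$ and $z_i\in W^{k_i,\infty}$, such that

$$\nu_i:=(-1)^{k_i}s_i^{(k_i)}\ \text{ is a finite measure and }\ z_i\nu_i\le0 .$$

Its *residual* is $f=Gs-z^{(k)}$. This is the sign relation obeyed by the differences of multipliers and of slacks for two solutions of (1.2).

**Theorem 2.1** (estimate for monotone pairs). *Let $2\le p\le\infty$, and suppose that $G$ satisfies $(C_p)$ or $(C_\infty)$. Then, for every monotone pair and every bounded interval $J$,*

$$\|s\|_{L^p(J)}\lesssim\|f\|_{L^p(3J)}+|J|^{1/p-1/2}\|f\|_2 . \tag{2.1}$$

We first reduce this to a linear statement. For $k_i\ge1$, choose a finite set $\Delta_i$ of *knots*, and let $V_i$ be the space of compactly supported functions whose $k_i$th derivative is a measure on $\Delta_i$. These are splines of degree less than $k_i$. For $k_i=0$, let $V_i=L^2(\mathbb R)$ and choose a bounded measurable $\epsilon_i\ge0$. Put $\epsilon_i=0$ for the other indices, $E=\operatorname{diag}(\epsilon_i)$ and $V=\prod V_i$. Define $Pf$ by

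$$Pf\in V,\qquad (G+E)Pf-f\perp V. \tag{2.2}$$

The operator $P$ is self-adjoint on $L^2$, with norm at most $\|G^{-1}\|$.

**Lemma 2.2** (reduction to splines). *It suffices to prove (2.1) for $s=Pf$, with $f$ bounded and compactly supported, uniformly in the knots and in $E$.*

**Proof.** Let $(s,z)$ be a monotone pair. Keeping $z$ fixed, we change $s$ by a uniformly small amount within a fixed bounded set. This affects (2.1) arbitrarily little.

If $k_i=0$, replace $s_i$ by $s_i-\delta z_i$. Then $z_i=-\epsilon_is_i$ with $0\le\epsilon_i\le1/\delta$. If $k_i\ge1$, then $z_i\le0$ on $\operatorname{supp}\nu_i^+$ and $z_i\ge0$ on $\operatorname{supp}\nu_i^-$. Replace each of $\nu_i^\pm$ by a measure on a finite subset of its support, with a uniformly close distribution function. Then add small masses at $k_i$ fixed points outside $\operatorname{supp}z_i$, so that the moments of degree less than $k_i$ again vanish.

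The pair is still monotone, and now $s\in V$ with $\Delta_i=\operatorname{supp}\nu_i$. Index the knots of all components by $a$, and let $\nu_a(\sigma)$ be the mass that $\sigma\in V$ places at $a$. The corresponding value of $z$ is $-c_a\nu_a(s)$ with $c_a\ge0$. Integration by parts shows that $s$ minimizes over $V$ the function

$$\tfrac12\int\langle(G+E)\sigma,\sigma\rangle+\tfrac12\sum\nolimits_a c_a\nu_a(\sigma)^2-\int\langle f,\sigma\rangle .$$

As one coefficient $c_a$ runs from $0$ to $\infty$, the rank-one update formula shows that the minimizer moves along a segment. Its far end is the minimizer with the knot $a$ deleted. Treating the knots in turn, we express $s$ as a convex combination of functions $Pf$ belonging to subsets of the knots. □

Three facts about splines will be used repeatedly.

(F1) *A function is orthogonal to the elements of $V_i$ supported in a closed interval $J$ if and only if it has a $k_i$-fold primitive vanishing on $\Delta_i\cap J$.* Indeed, those elements correspond to the measures on $\Delta_i\cap J$ that annihilate polynomials of degree less than $k_i$.

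In particular, let $f\in L^2$ have compact support. Then $s=Pf$ has compact support, and is bounded if $f$ is. There is a $z$ with $z^{(k)}=Gs-f$ such that $z_i=0$ on $\Delta_i$ if $k_i\ge1$, and $z_i=-\epsilon_is_i$ if $k_i=0$. Consequently

$$\int s_i\,(\psi z_i)^{(k_i)}\le0\quad\text{for every smooth }\psi\ge0. \tag{2.3}$$

(F2) *If $z_i$ has $k_i$ zeros in $J$, then $|z_i^{(k_i-1-j)}|\le|J|^j\|z_i^{(k_i)}\|_{L^1(J)}$ on $J$ for $0\le j<k_i$.* This follows from Rolle's theorem. It gives $\|(\psi z_i)^{(k_i)}\|_{L^2(J)}\lesssim\|z_i^{(k_i)}\|_{L^2(J)}$ for cutoffs $\psi$ adapted to $J$.

(F3) *If $k_i\ge1$ and $\Delta_i$ has at most $k_i$ points interior to $J$, then $\|\sigma\|_{L^\infty(J/2)}\lesssim[\sigma]_{2,J}$ for $\sigma\in V_i$.* To see this, expand $\sigma$ on $J$ in B-splines, with $k_i$-fold knots at the ends. Every support reaches an endpoint, so those meeting $J/2$ have length at least $|J|/4$. The B-splines form a partition of unity, and each coefficient is at most a constant times the quadratic mean of $\sigma$ over its support [15; Chap. 5, Lemma 4.1].

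The proofs below use induction on the number of components of positive order. If such a component has at most $k_i$ knots, then $V_i=\{0\}$ and it can be dropped. We therefore exclude that case.

Call a set *rich* if it contains at least $k_i+1$ points of $\Delta_i$ for every $i$ of positive order. Let $U(t)=[t-r(t),t+r(t)]$ be the smallest rich interval centered at $t$. The function $r$ is positive and 1-Lipschitz. By minimality, (F3) applies on $U(t)$ to some component.

Proceeding from left to right, cut $\mathbb R$ into consecutive *windows* $W_n$, ending each as soon as it becomes rich. The last window is what remains. In each window some component has at most $k_i+1$ knots. Let $F_n$ consist of these knots and the finite endpoints of $W_n$. Then $\#F_n\lesssim1$, and

$$r(t)\ge\operatorname{dist}(t,F_n),\qquad U(t)\subset W_{n-1}\cup W_n\cup W_{n+1}\qquad\text{for }t\in W_n. \tag{2.4}$$

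The inclusion holds because the interior of $U(t)$ is not rich. We write $n(t)$ for the index of the window containing $t$.

**Proof of Theorem 2.1 under $(C_p)$ with $p<\infty$.** The case $p=2$ is clear from Lemma 2.2. So is the case where all orders are zero, since then $Pf=(G+E)^{-1}f$. Let $p>2$. By continuity, (1.5) holds for some $\gamma\in(0,1/p)$. Put $\alpha=1-2\gamma$ and fix $\beta$ with $1-2/p<\beta<\alpha$.

*Step 1: power decay.* Fix $t$. Let $\chi$ be supported in $U(t)$ with $\|\chi\|_2=1$. Put $\sigma=P\chi$, and let $z$ accompany it as in (F1). We claim that

$$\int\Big(1+\frac{|\tau-t|}{r(t)}\Big)^\alpha|\sigma(\tau)|^2d\tau\lesssim1. \tag{2.5}$$

Translate so that $t=0$. Let $\eta$ be a cutoff adapted to $U(0)$, zero near $0$ and one outside $U(0)$. Put $\tilde z=\eta z$ and $\chi_1=G\sigma-\tilde z^{(k)}$. Then $\chi_1$ is supported in $U(0)$, and $\|\chi_1\|_2\lesssim1$ by (F2).

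For $\phi$ defined on $(0,\infty)$, let $\hat\phi$ be the unitary Fourier transform of $\vartheta\mapsto e^{(1-\gamma)\vartheta}\phi(e^\vartheta)$. Thus $\|\hat\phi\|_2^2=\int_0^\infty\tau^\alpha|\phi|^2$. Write $\tilde z_i(\tau)=\tau^{k_i-1+\gamma}Z_i(\log\tau)$. We have $Z_i\in W^{k_i,2}(\mathbb R)$, because $\tilde z_i$ vanishes near $0$ and is eventually a polynomial of degree less than $k_i$. Differentiation gives

$$\tilde z_i^{(k_i)}=\tau^{\gamma-1}\prod_{j=0}^{k_i-1}(\partial+j+\gamma)Z_i,\qquad
\tau^{-\alpha}(\tau^\alpha\tilde z_i)^{(k_i)}=\tau^{\gamma-1}\prod_{j=0}^{k_i-1}(\partial+j+1-\gamma)Z_i .$$

The transform of the second function is therefore $\rho_{k_i}$ times that of the first. Apply (2.3) with $\psi=\tau_+^\alpha\eta$, multiply by $\lambda_i$ and sum. By Plancherel's identity,

$$\operatorname{Re}\int\big\langle M(\omega)(G\hat\sigma-\hat\chi_1),\hat\sigma\big\rangle\,d\omega\le0 .$$

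Now (1.5) yields $\|\hat\sigma\|_2^2\lesssim\|\hat\chi_1\|_2^2\lesssim r(0)^\alpha$. Reflection treats the negative half-line. Since also $\|\sigma\|_2\lesssim1$, we obtain (2.5).

*Step 2: decay across windows.* Let $W_l$ be a bounded window with $l\ge n(t)+2$. In (2.3), take a cutoff rising from $0$ to $1$ across $W_l$, and sum over $i$. By (F2), the integral of $|\sigma|^2$ to the right of $W_l$ is $\lesssim\int_{W_l}|\sigma|^2$. The right tails of $\int|\sigma|^2$ thus decrease geometrically with $l$, and the left tails do likewise. Hence $\int\kappa_0^{-|n(\tau)-n(t)|}|\sigma|^2d\tau\lesssim1$ for a fixed $\kappa_0<1$.

Combine this with (2.5) by Hölder's inequality, and use $\langle Pf,\chi\rangle=\langle f,P\chi\rangle$. For $s=Pf$ and a fixed $\kappa<1$ we get

$$a(t)^2:=[s]^2_{2,U(t)}\lesssim\int\frac{r(t)^{\beta-1}\,\kappa^{|n(\tau)-n(t)|}}{(r(t)+|\tau-t|)^\beta}\,|f(\tau)|^2d\tau. \tag{2.6}$$

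*Step 3: the averages $a(t)$.* We show that $\|a\|_{L^p(J)}$ is bounded by the right side of (2.1). Put $q=p/2$, so that $q>1$ and $\beta+1/q>1$. By (2.4), for $t\in W_n$ and $\tau\in W_l$ the kernel in (2.6) is at most a constant times

$$\kappa^{|l-n|}\sum_{c\in F_n}|t-c|^{\beta-1}\big(|t-c|+|\tau-c|\big)^{-\beta}.$$

Each summand is homogeneous of degree $-1$ about $c$. It defines a bounded operator on $L^q$, because $\int_0^\infty(1+\tau)^{-\beta}\tau^{-1/q}d\tau<\infty$ [16; Thm. 319]. Young's inequality in the window index shows that the part of $f$ in $3J$ contributes $\lesssim\|f\|^2_{L^p(3J)}$ to $\|a^2\|_{L^q(J)}$.

For $t\in J\cap W_n$ and $\tau\notin3J$, the kernel is at most $|J|^{-\beta}\operatorname{dist}(t,F_n)^{\beta-1}\kappa^{|n(\tau)-n|}$. Since $(1-\beta)q<1$, its norm in $L^q(J)$ is $\lesssim|J|^{1/q-1}$, uniformly in $\tau$. By Minkowski's inequality, the rest of $f$ contributes $\lesssim|J|^{2/p-1}\|f\|_2^2$.

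*Step 4: induction.* Put $\varrho(t)=\min\{r(t),|J|\}$. For $t\in J$ let $U=[t-\varrho(t),t+\varrho(t)]$. By (F3), some component of positive order, say the $m$th, satisfies $|s_m|\lesssim[s]_{2,U}$ on $U/2$.

Let $z$ now accompany $s$, and let primes denote deletion of the $m$th component. Then

$$z'^{(k)}=G's'-\big(f'-(G_{im})_{i<m}\,s_m\big).$$

If $\Delta_i$ has fewer than $k_i$ points in $U/2$, subtract from $z_i$ its interpolating polynomial at $k_i$ points of $U/2$ that include those knots. After this, (F2) applies on $U/2$ to every component.

Take adapted cutoffs $\eta,\tilde\eta$ supported in $U/2$, with $\eta=1$ on $3U/8$ and $\tilde\eta=1$ near $\operatorname{supp}\eta$. Then $(\tilde\eta s',\eta z')$ is a monotone pair. Its residual is unchanged on $3U/8$, and has $L^2$ norm $\lesssim\|s\|_{L^2(U/2)}+\|f\|_{L^2(U/2)}$. The induction hypothesis gives

$$[s]_{p,U/8}\lesssim[f]_{p,U/2}+[s]_{2,U}\lesssim[f]_{p,U/2}+a(t)+|J|^{-1/2}\|f\|_2 .$$

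Raise this to the power $p$ and integrate over $t\in J$. Since $\varrho$ is 1-Lipschitz, it is comparable to $\varrho(t)$ on $U/2$. Fubini's theorem therefore gives

$$\int_J|s|^p\lesssim\int_J[s]^p_{p,U/8}\,dt,\qquad \int_J[f]^p_{p,U/2}\,dt\lesssim\int_{3J}|f|^p .$$

Step 3 and Lemma 2.2 complete the proof. □

## 3. Estimation in the Uniform Norm

The preceding argument needs room between $\gamma$ and $1/p$, and there is none when $p=\infty$. A convexity property takes its place. Throughout this section we suppose $(C_\infty)$. Then all orders are positive, $E=0$, and $\langle K^{-1}G\xi,\xi\rangle\gtrsim|\xi|^2$.

**Lemma 3.1** (convexity identity). *Let $s\in V$. On some interval, suppose that $z^{(k)}=Gs$ and that each $z_i$ vanishes at the knots of $\Delta_i$. With $\zeta_i=z_i^{(k_i-1)}$, define*

$$Q=\tfrac12\langle G^{-1}\zeta,\zeta\rangle+\sum_i\sum_{j=1}^{k_i-1}(-1)^j\Big(1-\frac j{k_i}\Big)z_i^{(k_i-1-j)}s_i^{(j-1)} .$$

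(a) *$Q$ is of class $\mathcal C^{1,1}$, and $Q''=\langle K^{-1}Gs,s\rangle$.*

(b) *Suppose that on a subinterval $J$ one has $\|s\|_{L^1(J)}\le B$ and $|z_i^{(k_i-1-j)}|\le B|J|^j$ for $0\le j<k_i$. Then $|Q|\lesssim B^2$ at some interior point of $J$.*

**Proof.** Since $\zeta'=Gs$, differentiation and collection of terms give

$$Q'=\sum_i\frac1{k_i}\sum_{j=0}^{k_i-1}(-1)^jz_i^{(k_i-1-j)}s_i^{(j)} .$$

The only discontinuous factor is $s_i^{(k_i-1)}$. It is multiplied by $z_i$, which vanishes at its jumps. Thus $Q'$ is continuous. Between knots its derivative telescopes to $\sum_ik_i^{-1}z_i^{(k_i)}s_i$, which proves (a).

For (b), average $Q$ against a smooth probability density supported inside $J$, whose $j$th derivative is $O(|J|^{-1-j})$. Integrate by parts until no derivative falls on $s_i$. The factor then multiplying $s_i$ is $\lesssim B$, so the average is $\lesssim B^2$ in absolute value. □

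For a compact interval $J$, let $V(J)$ consist of the elements of $V$ supported in $J$, and put

$$e(s,J)=\int_J\operatorname{dist}(t,\partial J)\,|s(t)|^2dt .$$

This quantity increases with $J$.

**Lemma 3.2** (integral estimate). *If $s\in V$ and $Gs\perp V(J)$, then $\|s\|^2_{L^1(J)}\lesssim e(s,J)$.*

**Proof.** We use induction on $m$, the case $m=0$ being empty.

Suppose first that one component, say the $m$th, has no knots interior to $J$. Then $s_m$ is a polynomial there, so $|J|\,\|s_m\|_{L^2(J)}^2\lesssim e(s,J)$. With primes again denoting deletion of this component, choose $\sigma\in V'(J)$ such that $G'\sigma-(G_{im})_{i<m}s_m\perp V'(J)$. Then $\|\sigma\|_2\lesssim\|s_m\|_{L^2(J)}$ and $G'(s'+\sigma)\perp V'(J)$. By induction,

$$\|s'+\sigma\|^2_{L^1(J)}\lesssim e(s,J)+|J|\,\|\sigma\|_2^2\lesssim e(s,J).$$

The Cauchy–Schwarz inequality handles $\sigma$ and $s_m$. By subdivision, the estimate extends to intervals in which some component has at most $k_i+1$ interior knots. In particular it holds on the closure of each $J\cap W_n$.

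In general, put $e_n=e(s,J\cap W_n)$. It remains to show that $\sum_n\sqrt{e_n}\lesssim\sqrt{e(s,J)}$. Take $z$ on $J$ from (F1) and form $Q$. For a window $W_n\subset J$ with endpoints $c<c'$, (F2) and Lemma 3.1(b) supply $t_n\in W_n$ with

$$q_n:=|Q(t_n)|\lesssim\|s\|^2_{L^1(W_n)}\lesssim e_n .$$

On the other hand, Lemma 3.1(a) gives

$$e_n\lesssim Q(c)+Q(c')-2Q\big(\tfrac{c+c'}2\big)\le2\operatorname{osc}_{W_n}Q .$$

Since $Q$ is convex, $J$ splits into at most four intervals on each of which $Q$ is monotone and of one sign. Consider the windows $W_a,\dots,W_b$ lying in one of them. By symmetry, suppose that $|Q|$ increases there. For $a<n<b$,

$$q_{n-1}\le q_n\lesssim e_n\lesssim q_{n+1}-q_{n-1}.$$

Hence $q_{n-1}\le\kappa q_{n+1}$ for a fixed $\kappa<1$, and

$$\sum_{a<n<b}\sqrt{e_n}\lesssim\sum_{a<n<b}\sqrt{q_{n+1}}\lesssim\sqrt{q_b}\lesssim\sqrt{e(s,J)} .$$

Only a bounded number of windows meeting $J$ have been left out, and each has $e_n\le e(s,J)$. □

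**Lemma 3.3** (kernel bounds). *Suppose that $\tau$ is not a knot and $|\xi|\le1$. Define $s\in V$ by $\int\langle Gs,\sigma\rangle=\langle\xi,\sigma(\tau)\rangle$ for all $\sigma\in V$. Then*

$$\|s\|_1^2\lesssim\int|t-\tau|\,|s(t)|^2dt\lesssim1 .$$

**Proof.** The first inequality is Lemma 3.2 on long intervals to either side of $\tau$. We prove the second by induction on $m$.

Write $U=U(\tau)$ and $r=r(\tau)$. We may suppose that (F3) applies on $U$ to the $m$th component. Let $\tilde s$ be the function defined like $s$ for the first $m-1$ components, completed by $\tilde s_m=0$. For $d=s-\tilde s$, the defining equations give

$$\int\langle Gd,d\rangle=\xi_md_m(\tau)-\int(G\tilde s)_m\,d_m .$$

On $U/2$ we have $|d_m|\lesssim r^{-1/2}\|d\|_2$. By induction, $\|\tilde s\|_1\lesssim1$, and the $L^2$ norm of $\tilde s$ outside $U/2$ is $\lesssim r^{-1/2}$. Therefore $\|d\|_2\lesssim r^{-1/2}$, whence

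$$\|s\|_{L^1(U)}\lesssim1,\qquad\int\min\{|t-\tau|,r\}\,|s|^2dt\lesssim1. \tag{3.1}$$

As in (F1), the measure $(Gs)_i-\xi_i\delta_\tau$ has a $k_i$-fold primitive $z_i$ vanishing on $\Delta_i$. By (3.1), $z_i^{(k_i-1)}$ has variation $\lesssim1$ on $U$. It cannot have one strict sign there, since $z_i$ has $k_i+1$ zeros in $U$. So it is $\lesssim1$, and Rolle's theorem gives $|z_i^{(k_i-1-j)}|\lesssim r^j$ on $U$.

Lemma 3.1 on $(\tau,\infty)$ now yields $a\in(\tau,\tau+r)$ with $Q(a)\lesssim1$. Beyond all knots $s=0$, so $Q$ is eventually a nonnegative constant. Thus

$$\int_a^\infty(t-a)|s|^2dt\lesssim\int_a^\infty(t-a)Q''dt=Q(a)-Q(\infty)\lesssim1 .$$

Together with (3.1), this bounds the integral over $t>\tau$. Reflection treats $t<\tau$. □

**Proof of Theorem 2.1 under $(C_\infty)$.** With $s$ as in Lemma 3.3, we have $\langle\xi,Pf(\tau)\rangle=\int\langle s,f\rangle$. Hence $P$ is uniformly bounded on $L^\infty$, and by interpolation on $L^p$ for $2\le p\le\infty$. This takes care of the part of $f$ in $3J$. By the weighted bound in Lemma 3.3, the remaining part contributes $\lesssim|J|^{-1/2}\|f\|_2$ at almost every point of $J$. Lemma 2.2 finishes the proof. □

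## 4. Lipschitz Continuity of the Primal-Dual Mapping

We return to $\mathcal P(w,v,b)$, and constants may now depend on its data. Fix $p\in[2,\infty]$, and suppose that each active Gram matrix satisfies $(C_p)$ or $(C_\infty)$. Put

$$\Omega_i=\{t\in[0,1]\mid z_{*i}(t)\le\varepsilon\},\qquad I_\varepsilon(t)=\{i\mid t\in\Omega_i\}.$$

By compactness, we can fix $\varepsilon>0$ so small that independence and the criterion hold with $I_\varepsilon(t)$ in place of $I(t)$, and $0\notin\Omega_i$ when $k_i\ge1$.

Let $\mathcal Y$ be the closed subspace of those $y\in L^2$, extended by zero to $t>1$, for which the distribution $\mu_i=(-1)^{k_i}y_i^{(k_i)}$ vanishes on $(0,\infty)\setminus\Omega_i$. Let $\mathcal Y_+$ be the closed cone in $\mathcal Y$ where all $\mu_i\ge0$. Let $T$ be the derivative of $u\mapsto g(0,x,u)$ at $u_*$, so that $(Tu)_i$ is the $k_i$-fold integral of $(A_*u)_i$ from $0$. The linearization of (1.2) is

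$$
\begin{gathered}
C_*(u-u_*)+A_*^T(y-y_*)=v,\qquad z=z_*+b-T(u-u_*),\\
y\in\mathcal Y_+,\qquad z_i\ge0\ \text{ on }\Omega_i,\qquad z_i\mu_i=0.
\end{gathered}\tag{4.1}
$$

**Lemma 4.1** (the linearized system). *Under these hypotheses, (4.1) has a unique solution $(u,y)=\Sigma(v,b)$ for all $v\in L^\infty$ and $b_i\in W^{k_i,\infty}$. This solution is bounded. Moreover:*

(a) *$\Sigma$ is Lipschitz continuous for the norms $\|\cdot\|_2$.*

(b) *For small data, $\|\Sigma(v,b)-(u_*,y_*)\|_\infty\lesssim\|(v,b)\|_\infty+\varpi(\|(v,b)\|_2)$, where $\varpi$ is nondecreasing and $\varpi(0+)=0$.*

(c) *$\Sigma$ is Lipschitz continuous for the norms $\|\cdot\|_p$.*

**Proof.** We first show that

$$\|s\|_2\lesssim\|A_*^Ts\|_2\quad\text{for }s\in\mathcal Y. \tag{4.2}$$

Near any $t_0$, the components $s_i$ with $i\notin I_\varepsilon(t_0)$ are polynomials of degree less than $k_i$, and the remaining vectors $D_i(t)$ are uniformly independent. By (1.3) and a finite covering, (4.2) holds up to a compact term. So it is enough to prove that $A_*^T$ is injective on $\mathcal Y$.

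Suppose that $A_*^Ts=0$ with $s\ne0$, and let $t_0>0$ be the last point of $\operatorname{supp}s$. The polynomial components vanish to the right of $t_0$, and hence near $t_0$. The Volterra structure then gives $|s(t)|\lesssim\int_t^{t_0}|s|$ just to the left of $t_0$. By Gronwall's inequality $s=0$ there, a contradiction.

For positive orders, take cutoffs $\chi_i$ equal to one on $\Omega_i$ and zero near $0$. For order zero put $\chi_i=1$. Every element $y'\in\mathcal Y_+$, with measures $\mu'$, satisfies

$$\sum\nolimits_i\int z_i\,d\mu_i'=\big\langle y',\,(\chi(z_*+b))^{(k)}-A_*(u-u_*)\big\rangle .$$

After elimination of $u$, (4.1) is therefore a variational inequality over $\mathcal Y_+$ with operator $A_*C_*^{-1}A_*^T$. This operator is coercive on $\mathcal Y$ by (4.2). Existence and uniqueness in $L^2$ follow, along with (a).

For $k_i\ge1$, the function $y_i$ is bounded and nonincreasing on $[0,\infty)$, and is a polynomial on a fixed neighborhood of $0$. The function $y_{*i}$ is continuous on $[0,\infty)$. Convergence of $y_i$ to $y_{*i}$ in $L^2$ therefore implies uniform convergence. For the components of order zero, (1.3) and (a) give, almost everywhere,

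$$z_i-z_{*i}=\big(G(t)(y-y_*)\big)_i+O(\|(v,b)\|_\infty),\qquad (z_i-z_{*i})(y_i-y_{*i})\le0 .$$

Those with $i\notin I_\varepsilon(t)$ have $y_i=y_{*i}=0$. Summing over the others and using positive definiteness, we bound these components of $y-y_*$ by the data and the components of positive order. The first equation of (4.1) then bounds $u-u_*$. This proves boundedness and (b).

For (c), let $u,s,z$ be the differences of the controls, multipliers and slacks of two solutions. Let $e$ be the $p$-norm of the difference of their data. By (a) and (1.3),

$$u=-R^{-1}D^Ts+O(e),\qquad z^{(k)}=G(\cdot)s+O(e)\qquad\text{in }L^p, \tag{4.3}$$

and $\|s\|_2\lesssim e$. Complementarity gives $(-1)^{k_i}z_is_i^{(k_i)}\le0$.

Extend $(s,z)$ to a monotone pair on $\mathbb R$. Components of order zero are extended by zero. For the others, continue $s_i$ polynomially to the left of $0$ and cut it off to the left of $-1$. Continue $z_i$ at both ends by its Taylor polynomials of degree $k_i-1$, cut off inside $(-1,2)$. Outside $[0,1]$, both $s$ and $z^{(k)}$ are then uniformly $O(e)$.

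Fix $t_0\in[0,1]$. Near $t_0$, the components $s_i$ with $i\notin I_\varepsilon(t_0)$ are polynomials, and hence uniformly $O(e)$. Apply Theorem 2.1 to the other components, with the corresponding submatrix of $G(t_0)$. The residual is $O(e)$ in $L^2$. By (4.3), near $t_0$ in $[0,1]$ it is bounded by $|G(t)-G(t_0)|\,|s(t)|$ plus a term that is $O(e)$ in $L^p$. Thus $t_0$ has a neighborhood such that, whenever $3J$ lies in it,

$$\|s\|_{L^p(J)}\le\tfrac16\|s\|_{L^p(3J\cap[0,1])}+c_Je .$$

By compactness, this holds for all intervals of one sufficiently fine uniform partition of $[0,1]$. Summing in $\ell^p$ gives $\|s\|_p\le\frac12\|s\|_p+O(e)$ on $[0,1]$. Since $s$ is bounded, we conclude that $\|s\|_p\lesssim e$. Then (4.3) gives $\|u\|_p\lesssim e$. □

**Theorem 4.2** (Lipschitz stability). *Let the Assumption hold and let $2\le p\le\infty$. Suppose that for every $t$ the active Gram matrix satisfies $(C_p)$ or $(C_\infty)$. Then $(u_*,y_*)$ has an $L^\infty$-neighborhood which, whenever $|w|+\|(v,b)\|_\infty$ is small enough, contains exactly one element $(u,y)$ of $S(w,v,b)$. The control $u$ is locally optimal in $L^\infty$. For a constant $c$ and any two such parameters,*

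$$\|u-u'\|_p+\|y-y'\|_p\le c\,\big(|w-w'|+\|(v-v',b-b')\|_p\big). \tag{4.4}$$

**Proof.** Define the remainder

$$\mathcal R(w,u,y)=\Big(C_*(u-u_*)+A_*^T(y-y_*)-\nabla_uL(w,u,y),\ \ T(u-u_*)-z_*-g(w,x,u)\Big).$$

It vanishes at $(0,u_*,y_*)$. The gradient $\nabla_uL$ and the time derivatives of $g_i$ up to order $k_i$ are smooth pointwise functions of $w$, $u$, $y$, the state and the adjoint. By Gronwall's inequality, uniform variations of the last two are controlled by $L^1$ variations of $(u,y)$. Hence, for arguments within uniform distance $\delta$ of $(0,u_*,y_*)$, the mean value theorem gives

$$\|\mathcal R(w,u,y)-\mathcal R(w',u',y')\|_q\lesssim|w-w'|+\delta\|(u-u',y-y')\|_q,\qquad 2\le q\le\infty. \tag{4.5}$$

For small $\delta$ and small parameters, the slack $z_i$ is positive outside $\Omega_i$. In that range, (1.2) is equivalent to

$$(u,y)=\Sigma\big((v,b)+\mathcal R(w,u,y)\big). \tag{4.6}$$

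By Lemma 4.1(a) and (4.5), for small $\delta$ the right side is a contraction in $L^2$ with constant $1/2$. This gives uniqueness.

For existence, consider the pairs within distance $\delta$ of $(u_*,y_*)$ in $L^\infty$ and within distance $\delta'$ in $L^2$. This set is closed in $L^2$. Put $\pi=|w|+\|(v,b)\|_\infty$. The image of the set lies within $O(\pi)+\delta'/2$ of $(u_*,y_*)$ in $L^2$. By Lemma 4.1(b), it lies within

$$O\big(\pi+\delta^2+\varpi(O(\pi+\delta'))\big)$$

in $L^\infty$. Choosing $\delta$, then $\delta'$, then $\pi$ small makes the set invariant. The contraction principle supplies a solution.

Lemma 4.1(c), (4.5) and (4.6) give (4.4) once $\delta$ is small enough to absorb the last term of (4.5).

Finally, $\nabla^2_{uu}L$ remains coercive on the neighborhood. So $u$ minimizes $L(w,\cdot,y)-\langle v,\cdot\rangle$ there. By complementarity, it minimizes the objective among the feasible controls there. □

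## 5. Sharpness of the Criterion

To a positive definite matrix $G$ with orders $k_i$ we attach a *model problem*. Let $D=G^{1/2}$. Fix a smooth function $\beta$ that is positive on $[0,\frac12)$ and zero on $[\frac12,1]$. The problem is to

$$\text{minimize }\int_0^1\big[\tfrac12|u|^2-\langle v,u\rangle\big]dt\quad\text{subject to}\quad x^{(k)}=Du,\qquad x_i\le\beta+b_i,$$

with zero initial data. The pair $(u_*,y_*)=(0,0)$ satisfies the Assumption, and the active Gram matrix is $G$ on $[\frac12,1]$. Call $G$ *$p$-stable* if (4.4) holds for this problem.

A *replica* of $G$ is a matrix

$$\tilde G_{ia,jb}=G_{ij}\langle\phi_{ia},\phi_{jb}\rangle,$$

where for each $i$ the vectors $\phi_{i1},\dots,\phi_{iN}$ form a basis of $\mathbb R^N$, and the index $ia$ has order $k_i$. It describes $N$ independent copies of the system, in which the $N$ copies of $x_i$ are subjected jointly to $N$ independent linear inequalities.

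**Theorem 5.1** (sharpness). *Let $G$ be positive definite and $2\le p\le\infty$, with all orders positive if $p=\infty$.*

(a) *If $G$ satisfies $(C_p)$, every replica of $G$ is $p$-stable.*

(b) *If $G$ fails $(C_p)$ even with $\succeq$ in place of $\succ$, some replica is not $p$-stable. The failure already occurs for the control, and for pairs of parameters that differ only in $v$.*

(c) *$G$ satisfies $(C_p)$ if and only if all replicas of all symmetric matrices near $G$ are $p$-stable.*

**Proof.** Give the index $ia$ the weight $\lambda_i$. The matrix in (1.4) or (1.5) for $\tilde G$ is then congruent to the Kronecker product of that for $G$ with $I_N$. So (a) follows from Theorem 4.2.

In (b) we necessarily have $p>2$. The criterion and the model problem both split over the diagonal blocks of a reducible matrix, so we may take $G$ irreducible.

*Step 1: separation.* We find $\gamma\in(0,\frac12)$ with $\gamma\ge1/p$, nonzero rationals $\omega_1,\dots,\omega_n$, and vectors $\xi^1,\dots,\xi^n\in\mathbb C^m$ such that

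$$c_i:=\sum_{l=1}^n\operatorname{Re}\frac{(G\xi^l)_i\,\overline{\xi^l_i}}{\rho_{k_i}(\omega_l)}<0\quad\text{for every }i. \tag{5.1}$$

Start with $\gamma=1/p$, which is $0$ if $p=\infty$. The vectors $(c_i)$ of this form make up a convex cone. Suppose that it misses the open negative orthant. Separation gives a nonzero $\lambda'\ge0$ such that $BG+GB^*\succeq0$ for $B=\operatorname{diag}(\lambda_i'/\rho_{k_i}(\omega))$ and all $\omega\ne0$.

If $\lambda_i'=0$, the $i$th diagonal entry vanishes. Then so does the $i$th row, which means $G_{ij}\lambda'_j=0$ for all $j$. Irreducibility therefore forces $\lambda'>0$. Congruence by $M=B^{-1}$ gives $MG+GM^*\succeq0$, with weights $\lambda_i=1/\lambda_i'$. For $p<\infty$ this contradicts the hypothesis.

For $p=\infty$ we have $\rho_k(\omega)=1-\mathrm ik/\omega$. With $\Lambda=\operatorname{diag}(\lambda_i)$, the inequality reads

$$\Lambda G+G\Lambda-\frac{\mathrm i}{\omega}(\Lambda KG-GK\Lambda)\succeq0 .$$

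Letting $\omega\to0$ from both sides shows that $\Lambda K$ commutes with $G$. By irreducibility it is a multiple of the identity. Then $K^{-1}G+GK^{-1}\succeq0$, so $KG+GK\succeq0$, again a contradiction. Thus (5.1) holds at $\gamma=0$, and by continuity at some small $\gamma>0$.

*Step 2: a singular solution.* Given bounded vector-valued functions $\psi_i$ on $(0,\infty)$, put

$$\mathbf s_i(t)=\int_t^\infty\frac{(\tau-t)^{k_i-1}}{(k_i-1)!}\,\tau^{-\gamma-k_i}\psi_i(\tau)\,d\tau, \tag{5.2}$$

with $\mathbf s_i=t^{-\gamma}\psi_i$ if $k_i=0$. Let $\mathbf z_i$ be the $k_i$-fold integral of $\sum_jG_{ij}\mathbf s_j$ from $0$. Since $0<\gamma<1$,

$$|\mathbf s_i|\lesssim\|\psi\|_\infty t^{-\gamma},\qquad|\mathbf z_i^{(j)}|\lesssim\|\psi\|_\infty t^{k_i-j-\gamma}\quad(0\le j\le k_i). \tag{5.3}$$

First take for $\psi_i$ the function $\phi_i$ with values in $\mathbb C^n=\mathbb R^{2n}$ whose $l$th coordinate is

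$$\xi_i^l\,t^{\mathrm i\omega_l}\prod_{j=0}^{k_i-1}(j+\gamma-\mathrm i\omega_l).$$

Then $\mathbf s_i=(\xi^l_it^{-\gamma+\mathrm i\omega_l})_l$, and direct integration gives $\langle\mathbf z_i,\phi_i\rangle=c_it^{k_i-\gamma}$ in the real inner product.

Because the $\omega_l$ are rational, $\phi_i(qt)=\phi_i(t)$ for some $q>1$. Divide $[1,q)$ into $N\ge2n$ short intervals. Let $E_a$ be the union of the dilates of the $a$th interval by the integer powers of $q$. Approximate $\phi_i$ uniformly by a function $\psi_i$ with a constant value $\phi_{ia}\in\mathbb R^N\supset\mathbb R^{2n}$ on each $E_a$. After a small perturbation, these values form a basis for each $i$. This defines a replica $\tilde G$.

Let $s_{ia}$ be given by (5.2) with the indicator of $E_a$ in place of $\psi_i$. With $\mathbf z_i$ formed from $\psi$, put $z_{ia}=\langle\phi_{ia},\mathbf z_i\rangle$. If the approximation is close enough, (5.1) and (5.3) give

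$$z^{(k)}=\tilde Gs,\qquad(-1)^{k_i}s_{ia}^{(k_i)}=t^{-\gamma-k_i}1_{E_a},\qquad z_{ia}\le\tfrac12c_i\,t^{k_i-\gamma}<0\ \text{ on }E_a. \tag{5.4}$$

Also $s\ne0$ and $s(qt)=q^{-\gamma}s(t)$. Near $0$, therefore, $s$ belongs to $L^2$ but not to $L^p$.

*Step 3: solutions of the model problem.* Move the time origin to $\frac12$, so that $\beta=0$ for $t\ge0$, and write $\tilde D=\tilde G^{1/2}$. Take a cutoff $\eta$ supported in $[3\delta,\frac14]$ and equal to one on $[4\delta,\frac18]$. Take another, $\tilde\eta$, supported in $[\delta,\frac12)$ and equal to one on $[2\delta,\frac13]$. Let their left parts be fixed functions of $t/\delta$, and their right parts be independent of $\delta$. By (5.3) and (5.4),

$$\tilde G\tilde\eta s-(\eta z)^{(k)}=f_0+f_\delta,$$

where $f_0$ is bounded and independent of $\delta$, and $\|f_\delta\|_2\lesssim\delta^{1/2-\gamma}$.

Let $\mu^1$ and $\mu^2$ be the componentwise positive and negative parts of $(-1)^{k_i}(\tilde\eta s_{ia})^{(k_i)}$. Their representatives (1.1) satisfy $y^1-y^2=\tilde\eta s$. Where $\eta>0$, the measure $\mu^2$ vanishes and $\mu^1_{ia}$ is carried by $E_a$.

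Choose $\zeta_{ia}\ge\max\{0,z_{ia}\}$ vanishing on $E_a$. For $k_i=0$ take the maximum itself. For $k_i\ge1$ take a smooth function on $(0,\infty)$, which is possible because $z_{ia}$ is continuous and negative on the closure of $E_a$ there. Put $b=\eta\zeta$ and

$$u^1=0,\qquad u^2=\tilde D^{-1}(\eta z)^{(k)},\qquad v^j=u^j+\tilde Dy^j\quad(j=1,2).$$

The slacks of $u^1$ and $u^2$ are $\beta+\eta\zeta$ and $\beta+\eta(\zeta-z)$. They are nonnegative and complementary to $\mu^1$ and $\mu^2$, respectively. So $u^j$ is the optimal control for $(v^j,b)$, and

$$v^1-v^2=\tilde D^{-1}(f_0+f_\delta).$$

All of this persists when $b,u^j,y^j,v^j$ are multiplied by $\epsilon>0$. For each $\delta$, take $\epsilon$ so small that all parameters involved lie in the range of (4.4). Let $\epsilon u^3$ be the optimal control for $\epsilon(v^1-\tilde D^{-1}f_0,\,b)$.

For fixed $b$, the optimal control is the $L^2$ projection of $v$ onto a closed convex set. Hence $\|u^3-u^2\|_2\lesssim\|f_\delta\|_2\to0$. If the control were Lipschitz in $v$ in $L^p$, uniformly for small $b$, we would also have $\|u^3\|_p=\|u^3-u^1\|_p\lesssim1$. But $u^2=\tilde Ds$ on $[4\delta,\frac18]$. Letting $\delta\to0$ would put $s$ in $L^p(0,\frac18)$, which is false. This proves (b).

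In (c), one direction follows from (a) and the openness of $(C_p)$. For the other, apply (b) to $G-\epsilon I$. The matrix in (1.4) is then at least $2\epsilon K$, and for suitable weights the matrix in (1.5) is at least $2\epsilon\operatorname{Re}M(\omega)$. It remains to note that $\operatorname{Re}\rho_k>0$. Indeed, since $\gamma\le1-\gamma\le1+\gamma\le\cdots$, the argument of $\rho_k(\omega)$ is an alternating sum of angles whose magnitudes are nonincreasing and less than $\pi/2$. □
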